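# Steepest Descent Directions Can Approximate Tikhonov Minimizers Arbitrarily Slowly in $\ell_p$ and $L_p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tikhonov functional on a Banach space can be minimized by steepest descent or by an iteration in the dual space. We show that the first scheme can be arbitrarily slower than the second, whatever stepsizes and however much memory it uses. Let the solution space be $\ell_p$, $L_p$ or $W_p^m$, with $1<p<\infty$ and $p\neq2$, and let both terms of the functional have exponent $p$. For every null sequence we construct a problem with a compact operator and a uniformly convex, uniformly smooth data space. On this problem, every method that starts at zero and combines steepest descent directions linearly has errors that eventually dominate the sequence. The dual method has an algebraic rate independent of the data space. A lower bound for any prescribed number of steps holds for all exponents and for every uniformly convex, uniformly smooth solution space whose type or cotype index differs from 2.

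## 1. Introduction

Let $A:X\to Y$ be a continuous linear operator between real Banach spaces. A regularized solution of $Ax=y$ is given by the minimizer $x^\dagger$ of

$$\Psi(x)=\frac1r\|Ax-y\|^r+\frac\alpha p\|x\|^p,\qquad r,p>1,\quad\alpha>0.\tag{1.1}$$

Bonesky, Kazimierski, Maass, Schöpfer and Schuster [1] studied two ways of computing it. With the duality mapping $J_q^*$ of $X^*$, where $1/p+1/q=1$, these are the dual method

$$x_{n+1}^*=x_n^*-\mu_n\psi_n,\qquad\psi_n\in\partial\Psi(x_n),\qquad x_{n+1}=J_q^*(x_{n+1}^*),\tag{1.2}$$

and the steepest descent method

$$x_{n+1}=x_n-\mu_nJ_q^*(\nabla\Psi(x_n)).\tag{1.3}$$

For suitable exponents they proved strong convergence of (1.2) when $X$ is smooth and 2-convex and $Y$ is arbitrary. They did the same for (1.3) when $X$ is uniformly convex and both spaces are uniformly smooth. They suspected the dual method of being inherently slow. Rates under assumptions of power type were obtained later [2, 3]. The dual method is a form of mirror descent, and it has a rate that does not depend on $Y$ (cf. [4, 5]).

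We ask whether the convergence theorem for (1.3) admits such a rate too, if necessary after adding memory to the method. To cover all such modifications at once, put

$$K_0=\{0\},\qquad K_{n+1}=\overline{\operatorname{span}}\big(K_n\cup\{J_q^*(\nabla\Psi(x)):x\in K_n\}\big).\tag{1.4}$$

If $x_0=0$, then $K_n$ contains the $n$th iterate of (1.3) for all real stepsizes. The same holds for momentum and conjugate gradient methods built from the directions in (1.3), and for exact minimization over all previous directions. The coefficients may even be chosen with knowledge of $x^\dagger$.

For a Hilbert space $X$ and $p=2$ we have $\operatorname{dist}(x^\dagger,K_n)=O(n^{-1/2})$. We prove that in $\ell_p$, $L_p$ and $W_p^m$, with $r=p\ne2$, this distance can tend to zero arbitrarily slowly. The data space is an arbitrarily small renorming of $\ell_p$. Moreover, no equivalent uniformly convex and uniformly smooth norm on $X$ restores a bound that is uniform in $Y$. It therefore matters whether gradients are combined before or after $J_q^*$ is applied. Methods that combine them in $X^*$, such as (1.2) or the subspace methods in [6], are not subject to our bounds.

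The known lower bounds for methods with unlimited memory come from oracle complexity [5, 7–9]. They apply to both schemes alike, so they cannot exceed the algebraic rate of the dual method. The closest predecessor known to us is due to Karimireddy et al. [10]. In their example, steepest descent for the maximum norm, applied to a nonsmooth function, stays on a line that misses the minimizer. Bolte and Pauwels [11] gave a smooth convex function for which the iterates of exact line search do not converge. Neither example is in the setting of [1], where convergence is guaranteed.

Our construction uses several known ideas. Functions that reveal one coordinate per step go back to Nemirovski and Yudin [7]. Wang [12] used the new coordinate to keep the norm of the subgradient constant, and Lemma 4.4 is a smooth variant of this device. Opial [13] used asymmetric functions to show that the duality mapping of $L_p$ is not weakly continuous. Stable laws are a classical source of subspaces of $L_p$ [14]. We use *skewed* stable laws, because their asymmetry survives every positive linear combination.

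Section 2 collects the tools and Section 3 records the rate of the dual method. Section 4 contains the lower bounds. The passage to general spaces is carried out in the appendix.

## 2. Preliminaries

Unless stated otherwise, $X$ is uniformly convex and uniformly smooth. We write $\delta_X$ for the modulus of convexity and $s'$ for the exponent conjugate to $s$.

### 2.1. Geometry of Banach spaces

The space $\ell_s$ is *finitely representable* in $X$ if $X$ contains a $(1+\epsilon)$-isomorphic copy of $\ell_s^d$ for all $d$ and $\epsilon>0$. The *type index* of $X$ is the supremum of its Rademacher types. The *cotype index* is the infimum of its cotypes.

**Theorem 2.1.** (1) (Day [15]) *If $1<p<\infty$ and $\inf_i\delta_{Y_i}(\epsilon)>0$ for every $\epsilon>0$, then the $\ell_p$-sum of the spaces $Y_i$ is uniformly convex.*

(2) (Maurey, Pisier and Krivine [16, 17]) *If $s$ is the type index or the cotype index of an infinite-dimensional Banach space, then $\ell_s$ is finitely representable in that space.*

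### 2.2. Duality mappings and extensions

Let $j(x)$ be the norming functional of $x\neq0$, and put $j(0)=0$. Then $J_p(x)=\|x\|^{p-1}j(x)$ and $J_q^*=J_p^{-1}$. For a closed subspace $V$ and $g\in X^*$,

$$J_q^*(g)\in V\iff\|g|_V\|=\|g\|.\tag{2.1}$$

If $P$ is a contractive projection onto $V$, then

$$j(x)\circ P=j(x)\quad(x\in V),\qquad\qquad g\circ P=g\ \Longrightarrow\ \|g|_V\|=\|g\|.\tag{2.2}$$

Every $\ell\in V^*$ has a unique norm-preserving extension $\operatorname{ext}_V\ell\in X^*$. The next lemma shows in particular that $\operatorname{ext}_V$ is continuous.

**Lemma 2.2.** *Let $0<\epsilon\le1$ and $0<\eta\le\epsilon\,\delta_{X^*}(\epsilon/3)/9$. If $\|g\|\le2$, $\|g\|\le\|g|_V\|+2\eta$ and $\|\ell-g|_V\|\le3\eta$, then $\|\operatorname{ext}_V\ell-g\|\le\epsilon$.*

*Proof.* Both $g$ and $\operatorname{ext}_V\ell$ have norm at most $\varrho:=\|g|_V\|+3\eta\le3$. Restriction to $V$ shows that their midpoint has norm at least $\varrho-9\eta/2$. If their distance exceeded $\epsilon$, then $\varrho>\epsilon/2$, and the midpoint would have norm at most $\varrho(1-\delta_{X^*}(\epsilon/3))<\varrho-9\eta/2$. □

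### 2.3. Convex interpolation

We use the smooth maximum

$$\operatorname{smax}(u,v)=\max_{0\le w\le1}\{(1-w)u+wv-w^2\}\ \ge u.\tag{2.3}$$

It is convex and has the Lipschitz continuous gradient $(1-w,w)$, where $w$ is the maximizer. We have $w=0$ for $v\le u$ and $w=1$ for $v\ge u+2$.

For a scalar function $f$ and an $X^*$-valued function $G$ we write

$$T_x(u)=f(x)+\langle G(x),u-x\rangle.$$

The following lemma and its proof are adapted from Azagra and Mudarra [18], who treat Hilbert spaces.

**Lemma 2.3.** *Let $f$ and $G$ be continuous on a compact set $C\subset X$, with $\|G\|\le L_0$. Assume that $T_x(x')<f(x')$ for all distinct $x,x'\in C$. Then there is a convex $5L_0$-Lipschitz function $F$ on $X$, with uniformly continuous derivative, such that $F=f$ and $\nabla F=G$ on $C$.*

*Proof.* Put $g=\max_{x\in C}T_x$. If $x\in C$ and $g(u)=T_{x'}(u)$, then

$$\big(g(u)-T_x(u)\big)+\big(f(x)-T_{x'}(x)\big)=\langle G(x')-G(x),u-x\rangle,$$

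and both terms on the left are nonnegative. By compactness and the strict inequalities, $\|x'-x\|\to0$ uniformly as $\|u-x\|\to0$. Hence

$$g(u)\le T_x(u)+\|u-x\|\,\omega(\|u-x\|)$$

for a continuous nondecreasing $\omega\le2L_0$ with $\omega(0)=0$. Consequently

$$U(u):=\inf_{x\in C}\Big\{T_x(u)+\int_0^{2\|u-x\|}\omega(t)\,dt\Big\}\ge g(u).$$

The functions in braces are $5L_0$-Lipschitz. As $X$ is uniformly smooth, their symmetric second differences with increment $v$ are at most $o(\|v\|)$, uniformly in $u$ and $x$. Both bounds pass to the infimum $U$. They also pass to its convex envelope $F$, by translating all points of a convex combination. Thus the convex function $F$ has a uniformly continuous derivative. Finally, $T_x\le F$ and $F(x)\le U(x)\le f(x)$ for $x\in C$. □

### 2.4. Skewed stable laws

Let $1<t<\sigma<2$ and $\zeta=1-i\tan(\pi\sigma/2)$. There is a random variable $\xi$ with $\mathbb Ee^{iu\xi}=\exp(-\zeta u^\sigma)$ for $u\ge0$. It belongs to $L_t$ and has mean zero [19, Chapter 1]. For independent copies $\xi_i$, the characteristic function shows that

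$$\sum_ic_i\xi_i\ \text{ has the law of }\ \|c\|_\sigma\,\xi\qquad\text{if all }c_i\ge0.\tag{2.4}$$

**Lemma 2.4.** $\mathbb E\big(|\xi|^{t-1}\operatorname{sign}\xi\big)\ne0$.

*Proof.* We have $\int_0^\infty\sin(ux)u^{-t}du=C|x|^{t-1}\operatorname{sign}x$. Fubini's theorem applies because $\mathbb E|\sin u\xi|\le\min\{1,u\,\mathbb E|\xi|\}$. It gives

$$C\,\mathbb E\big(|\xi|^{t-1}\operatorname{sign}\xi\big)=\operatorname{Im}\int_0^\infty\big(e^{-\zeta u^\sigma}-1\big)u^{-t}du=\frac1\sigma\,\Gamma\Big(\frac{1-t}\sigma\Big)\operatorname{Im}\zeta^{(t-1)/\sigma}.$$

This is nonzero, since $0<|\arg\zeta|<\pi/2$. □

## 3. The dual method

The following estimate is known in substance (cf. [2, 4, 5]). We include the proof to show that the constants do not depend on $Y$.

**Proposition 3.1.** *Let $X$ be smooth and $\bar p$-convex with $\bar p\ge\max\{2,p\}$. Let $Y$ be arbitrary and $\|A\|,\|y\|\le1$. There are $n_0$ and $C$, depending only on $X,\bar p,r,p,\alpha$, such that (1.2) with $x_0=0$ and $\mu_n=2/(\alpha(n+n_0))$ satisfies*

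$$\|x_n-x^\dagger\|\le C\,n^{-1/(\bar p(\bar p-1))}.\tag{3.1}$$

*Proof.* Put $\Delta(x,u)=\frac1p\|u\|^p-\frac1p\|x\|^p-\langle J_p(x),u-x\rangle$ and $\Delta_n=\Delta(x_n,x^\dagger)$. By the inequalities of Xu and Roach [20], $\Delta(x,u)\ge c\|x-u\|^{\bar p}$ on bounded sets. From $\Psi(x^\dagger)\le\Psi(0)$ we get $\Delta_0\le D:=1/(r\alpha)$. Convexity of the data term gives $\langle\psi_n,x_n-x^\dagger\rangle\ge\alpha\Delta_n$, and therefore

$$\Delta_{n+1}\le(1-\alpha\mu_n)\Delta_n+\mu_n\langle\psi_n,x_n-x_{n+1}\rangle-\Delta(x_n,x_{n+1}).$$

As long as $\Delta_n\le D$, the vectors $x_n,\psi_n,x_{n+1}$ are bounded independently of $n_0\geq2$ and $Y$. With $k=n+n_0$ and $\nu=1/(\bar p-1)\le1$, Young's inequality yields

$$\Delta_{n+1}\le(1-2/k)\Delta_n+C'k^{-1-\nu}.$$

Choose $n_0$ with $Dn_0^\nu\ge C'$. Since $(1-1/k)k^{-\nu}\le(k+1)^{-\nu}$, induction gives $\Delta_n\le D(n_0/k)^\nu$. □

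*Remark 3.2.* (a) In a Hilbert space, $J_p$ and $J_q^*$ only rescale vectors. For smooth $Y$ the iterates then lie in $K_n$, so (3.1) also bounds $\operatorname{dist}(x^\dagger,K_n)$.

(b) If $X$ is as in Section 2 and $Y$ is uniformly smooth, then $\operatorname{dist}(x^\dagger,K_n)\to0$. Indeed, the closure of $\bigcup K_n$ is invariant under the continuous map $J_q^*\circ\nabla\Psi$. At the minimizer of $\Psi$ on this subspace we therefore have $\|\nabla\Psi\|^q=\langle\nabla\Psi,J_q^*(\nabla\Psi)\rangle=0$.

## 4. Steepest descent directions

In the first theorem, $L_p$ and $W_p^m$ are taken over a nonempty open subset of a Euclidean space. The norm of $W_p^m$ is the $\ell_p$-sum of the $L_p$-norms of the derivatives.

**Theorem 4.1.** *Let $1<p<\infty$, $p\ne2$, $r=p$, $\alpha>0$ and $0<\delta\le1$. Let $X$ be $\ell_p$, $L_p$ or $W_p^m$. There is $c>0$ such that for every positive null sequence $(\varepsilon_n)$ one can find*

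- *a uniformly convex and uniformly smooth space $Y$ that is $(1+\delta)$-isomorphic to $\ell_p$,*
- *a compact operator $A:X\to Y$ and $y\in Y$ with $\|A\|,\|y\|\le1$,*

*for which*

$$\operatorname{dist}(x^\dagger,K_n)\ge\min\{c,\varepsilon_n\}\qquad\text{for all }n.$$

**Theorem 4.2.** *Let $X$ be uniformly convex and uniformly smooth, and let $\ell_s$ be finitely representable in $X$ for some $s\in(1,\infty)$, $s\ne2$. Let $r,p>1$ and $\alpha>0$. There is $c=c(s,r,p,\alpha)>0$ such that for every $n$ one can find a uniformly smooth space $Y$ and $A,y$ with $\|A\|,\|y\|\le1$ and $\operatorname{dist}(x^\dagger,K_n)\ge c$.*

By Theorem 2.1, the hypothesis on $\ell_s$ holds whenever the type or cotype index of $X$ differs from 2. These indices do not change under renorming.

We fix $s\ne2$ and proceed in five steps.

1. We find a subspace $M$ of $\ell_s^d$ and a cone of functionals on $M$ whose norm-preserving extensions are uniformly negative at one vector $z$.
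2. We construct a function whose gradients lie in this cone, stay away from zero, and reveal one coordinate at a time.
3. We combine the two so that the steepest descent directions remain in $M$, although $z$ is a better point.
4. We realize this situation by a Tikhonov functional.
5. We add up infinitely many such problems.

**(i)** We begin with the cone.

**Lemma 4.3.** *There are $a\in(1,\infty)$ and $\beta\in(0,1]$, depending only on $s$, with the following property. For all $N$ and $\eta>0$ there are a space $E$ isometric to some $\ell_s^d$, a unit vector $z\in E$, subspaces $\{0\}=M_0\subsetneq\dots\subsetneq M_N=M\subset E$, contractive projections $P_k:M\to M_k$, and $e_1^*,\dots,e_N^*\in M^*$ such that:*

(a) *$e_i^*\circ P_k=e_i^*$ for $i\le k$, and $e_i^*|_{M_k}=0$ for $i>k$;*

(b) *if $c\ge0$ and $\|c\|_a=1$, then $\sum c_ie_i^*$ has norm at least $1-\eta$ and an extension $g_c\in E^*$ with $\|g_c\|\le1+\eta$ and $\langle g_c,z\rangle\le-\beta$.*

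*Proof.* Put $t=\min\{s,s'\}$, fix $\sigma\in(t,2)$, and take $\xi,\xi_1,\dots,\xi_N$ as in Section 2.4. A positive scaling factor will be chosen below. Let $\xi'$ be a finitely valued function of $\xi$ with mean zero that is close to $\xi$ in $L_t$. Let $\xi_i'$ be the same function of $\xi_i$.

Let $E$ consist of all functions of $\xi_1',\dots,\xi_N'$, with the $L_s$-norm. In both cases below, $P_k$ is the conditional expectation given $\xi_1',\dots,\xi_k'$, and (a) follows from independence.

*Case $s>2$.* Let $M_k$ consist of the functions of $\xi_1',\dots,\xi_k'$ with mean zero. Put $\langle e_i^*,x\rangle=\mathbb E(\xi_i'x)$ and $a=\sigma$. Scale $\xi$ so that $\min_b\|\xi+b\|_t=1$. By Lemma 2.4, the minimum is attained at some $b_0\ne0$.

The extensions of $\sum c_ie_i^*$ to $E$ are the functions $\sum c_i\xi_i'+b$. Let $g_c$ be the one with $b=b_0$. By (2.4), both $\|g_c\|$ and $\|\sum c_ie_i^*\|$ differ from 1 by at most $N\|\xi-\xi'\|_t$. Since $\langle g_c,1\rangle=b_0$, we can take the constant function $z=-\operatorname{sign}b_0$ and $\beta=\min\{1,|b_0|\}$.

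*Case $s<2$.* Let $M_k=\operatorname{span}\{\xi_1',\dots,\xi_k'\}$, let $e_i^*$ be the coordinate functionals, and put $a=\sigma'$. Conditioning on $\xi_i'$ shows that $\|e_i^*\|\le1/\|\xi'\|_s$. Scale $\xi$ so that $\|\xi\|_s=1$.

Put $v=\sum c_i^{a-1}\xi_i$ and $v'=\sum c_i^{a-1}\xi_i'$. By (2.4), $v$ has the law of $\xi$. Hence

$$\langle j(v),1\rangle=\mathbb E(|\xi|^{s-1}\operatorname{sign}\xi)=:b_0\ne0.$$

Taking right-hand derivatives in the identity $\|\sum u_i\xi_i\|_s=\|u\|_\sigma$, valid for $u\ge0$, gives $\langle j(v),\xi_i\rangle=c_i$. Define

$$g_c=j(v')+\sum_i\big(c_i-\langle j(v'),\xi_i'\rangle\big)\operatorname{ext}_Me_i^*.$$

This functional extends $\sum c_ie_i^*$, and $\langle g_c,v'\rangle=1$. As $\xi'\to\xi$, we have $v'\to v$ in $L_s$ and $g_c\to j(v)$ in $L_{s'}$, uniformly in $c$. Thus (b) holds with $z=-\operatorname{sign}b_0$ and $\beta=|b_0|/2$. □

We now fix constants that depend only on $s$:

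$$\eta=\frac\beta{72}\,\delta_{\ell_{s'}}\Big(\frac\beta{24}\Big),\quad R=\frac{20}\eta+4,\quad\kappa=\frac\eta{2R},\quad L=108R,\quad B=2RL+2.\tag{4.1}$$

Then $\eta\le\beta/72$, and Lemma 2.2 applies in $E$ with $\epsilon=\beta/8$.

**(ii)** The next function reveals one coordinate at a time.

**Lemma 4.4.** *For every $N$ there is a convex $C^1$ function $\varphi:\mathbb R^N\to[0,\infty)$ whose gradient $c=\nabla\varphi(u)$ satisfies*

$$c\ge0,\qquad\|c\|_a\le1,\qquad\varphi(u)-\langle c,u\rangle\le\eta.$$

*If $k<N$ and $u_i=0$ for all $i>k$, then $\|c\|_a\ge1/2$ and $c_i=0$ for all $i>k+1$.*

*Proof.* Choose $0<\theta<\min\{\eta/2,1/(2N+2)\}$ and put

$$\varphi(u)=\max\Big\{\sum_i\Big[(u_i+\theta^i)c_i-\frac{\theta^i}4c_i^2\Big]:\ c\ge0,\ \|c\|_a+\frac1N\sum_ic_i\le1\Big\}.$$

The maximizer is unique by strict concavity, so $\varphi$ is $C^1$ and the maximizer is its gradient. The choice $c=0$ gives $\varphi\ge0$. Also $\varphi(u)-\langle c,u\rangle\le\sum\theta^i\le\eta$.

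Let $u_i=0$ for $i>k$. For these $i$, the partial derivative of the objective with respect to $c_i$ lies in $[\theta^i/2,\theta^i]$. The last constraint is therefore active. Since $\frac1N\sum c_i\le\|c\|_a$, this gives $\|c\|_a\ge1/2$.

Suppose that $c_i>0$ for some $i>k+1$. Decrease $c_i$ by a small $\tau>0$ and increase $c_{k+1}$ by $\tau/(N+1)$. This preserves feasibility and increases the objective by at least $\tau\theta^{k+1}(1/(2N+2)-\theta)>0$, a contradiction. □

**(iii)** The penalty term adds a multiple of $j(x)$ to the gradient. It must be accounted for exactly, because linear combinations can magnify any component outside $M$.

Call a continuous function $\lambda:[0,\infty)\times\mathbb R\to[0,\eta]$ *admissible* if $\lambda(0,\cdot)=0$. Given $f$, we abbreviate $\lambda_x=\lambda(\|x\|,f(x))$.

*Definition 4.5.* A *trap of length $n$ for $\lambda$ in $X$* consists of finite-dimensional subspaces $\{0\}=M_0\subset\dots\subset M_n$, a vector $z\in X$ with $\|z\|\le2$, and continuous maps $f:C\to\mathbb R$ and $G:C\to X^*$ on $C=\{x\in M_n:\|x\|\le3R\}$. We require:

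- (T1) $T_x(x')<f(x')$ for distinct $x,x'\in C$, $f(0)\le1$, and $\|G\|\le7R$;
- (T2) $f(x)>-\eta$ and $T_x(z)<-4\eta$ for $x\in C$;
- (T3) $J_q^*(G(x)+\lambda_xj(x))\in M_{k+1}$ for $x\in C\cap M_k$ and $k<n$;
- (T4) $G(x)$ is a nonnegative multiple of $j(x)$ if $\|x\|\ge2R$.

**Proposition 4.6.** *For every $n$ and every admissible $\lambda$, the space $E$ of Lemma 4.3 with $N=n+1$ contains a trap of length $n$.*

*Proof.* For $x\in M$ put $Sx=(\langle e_i^*,x\rangle)_{i\le N}$ and

$$f(x)=\operatorname{smax}\big(\varphi(Sx)+\kappa\|x\|^2,\ \|x\|^2-R^2/2\big),\tag{4.2}$$

$$G(x)=\operatorname{ext}_M\big(\nabla f(x)+\lambda_xj(x)|_M\big)-\lambda_xj(x).\tag{4.3}$$

Then $f\ge0$, $f(0)\le\eta$, and $f-\kappa\|\cdot\|^2$ is convex. The map $G$ is continuous, and $G(x)|_M=\nabla f(x)$. With $c=\nabla\varphi(Sx)$ and the maximizer $w$ from (2.3),

$$\nabla f(x)=(1-w)\sum_ic_ie_i^*+2\big((1-w)\kappa+w\big)\|x\|\,j(x)|_M.\tag{4.4}$$

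Since $\varphi(Sx)\le1+2\|x\|$, we have $w=1$ for $\|x\|\ge R$. There $f$ and $G$ agree with the function

$$b(x):=\|x\|^2-R^2/2-1\tag{4.5}$$

on $E$ and its derivative. This gives (T4). For $\|x\|\le R$, formulas (4.2)–(4.4) yield

$$\|G(x)\|\le1+4\eta+2wR\le2+2wR,\qquad T_x(0)\le\eta-wR^2/2.\tag{4.6}$$

In particular $\|G\|\le6R$ on $C$. Together with strict convexity of $f$, this proves (T1).

Let $x\in M_k$ with $k\le n$. By Lemmas 4.3(a) and 4.4, only indices $i\le k+1$ occur in (4.4). By (2.2), the functional $\nabla f(x)+\lambda_xj(x)|_M$ is therefore invariant under $P_{k+1}$ and attains its norm on $M_{k+1}$. So does its norm-preserving extension. By (2.1) this proves (T3), even for $k=n$.

It remains to estimate $T_x(z)$ for $x\in M_n$. If $\|x\|\ge R$, then $T_x(z)\le b(z)=-R^2/2$. If $\|x\|\le R$ and $2wR\ge\eta$, then (4.6) gives

$$T_x(z)\le3-wR(R/2-2)\le-2.$$

Finally, let $\|x\|\le R$ and $2wR<\eta$. We have $1/2\le\|c\|_a\le1$. Hence $g=(1-w)\|c\|_a\,g_{c/\|c\|_a}$ satisfies

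$$\|g\|\le2,\qquad\|g\|\le\|g|_M\|+2\eta,\qquad\langle g,z\rangle\le-(1-\eta)\beta/2.$$

By (4.4), $\nabla f(x)+\lambda_xj(x)|_M$ differs from $g|_M$ by at most $3\eta$. Lemma 2.2 gives $\|G(x)-g\|\le\beta/8+\eta$. Therefore

$$T_x(z)=T_x(0)+\langle G(x),z\rangle\le2\eta+\frac\beta8-\frac{(1-\eta)\beta}2<-4\eta.$$

This proves (T2). □

**(iv)** We turn a trap into a Tikhonov functional. On $X\times\mathbb R$ put $|(v,\tau)|_p=(\|v\|^p+|\tau|^p)^{1/p}$.

**Proposition 4.7.** *Let $r,p>1$, $\alpha>0$ and $0<\gamma\le1/L$. There are $\rho>0$ and an admissible $\lambda$, both independent of $X$ and $n$, with the following property. If $X$ contains a trap of length $n$ for $\lambda$, then $Y=X\times\mathbb R$ carries a uniformly smooth, strictly convex norm between $|\cdot|_p$ and $(1+\gamma L)|\cdot|_p$ such that, for $Ax=(\gamma x,0)$ and $y=(0,-\gamma)$,*

$$J_q^*(\nabla\Psi(M_k))\subset M_{k+1}\quad(k<n),\qquad\operatorname{dist}(x^\dagger,M_n)\ge\rho\eta/L.\tag{4.7}$$

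*Proof.* For $t,u\ge0$ put

$$\Phi(t,u)=\frac{\gamma^r}r\Big[(1+\rho^pt^p)^{1/p}+\gamma\rho u\Big]^r+\frac\alpha p\rho^pt^p.$$

Then $\Phi_u>0$ and

$$0\le\Phi_t/\Phi_u\le(\gamma^{-1}+\alpha\gamma^{-r-1})(\rho t)^{p-1}.$$

Choose $\rho\le1/(3R)$ so small that this quotient is at most $\eta$ for $t\le3R$. Define

$$\lambda(t,u)=\min\big\{\eta,\ (\Phi_t/\Phi_u)(t,\max\{u+B,0\})\big\}.$$

Given a trap for $\lambda$, add the point $z$ to $C$, with value $-4\eta$ and derivative $0$. By (T1) and (T2), Lemma 2.3 applies. It yields $F$ with $-4\eta\le F(x)\le1+35R\|x\|$. Put

$$h(x)=B+\operatorname{smax}\big(F(x),\ L(\|x\|-2R)-1\big).$$

This function is positive, convex and $L$-Lipschitz, and it has a uniformly continuous derivative. Moreover,

$$h(x)=B+F(x)\quad(\|x\|\le2R),\qquad h(x)=L\|x\|\quad(\|x\|\ge3R).$$

By (T2),

$$h(z)=B-4\eta,\qquad h>B-\eta\ \text{ on }M_n.\tag{4.8}$$

Define $H(v,\tau)=|\tau|h(v/\tau)$ for $\tau\ne0$, and $H(v,0)=L\|v\|$. This function is even and positively homogeneous, and

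$$0\le H(v,\tau)\le L\max\{\|v\|,3R|\tau|\}.$$

It is convex on each of the half-spaces $\pm\tau>0$, and it equals $L\|v\|$ for $\|v\|>3R|\tau|$. It is thus locally convex away from the origin, and hence convex by continuity. The same two descriptions show that its derivative is uniformly continuous on the unit sphere. Therefore

$$\|(v,\tau)\|_Y=|(v,\tau)|_p+\gamma H(v,\rho\tau)$$

is a norm with the required properties. For this norm,

$$\Psi(\rho x)=\Phi(\|x\|,h(x)).$$

Consequently $\nabla\Psi(\rho x)$ is a positive multiple of $\nabla h(x)+(\Phi_t/\Phi_u)j(x)$. Let $x\in M_k$ with $k<n$. If $\|x\|\le2R$, the last expression equals $G(x)+\lambda_xj(x)$, and (T3) applies. If $\|x\|\ge2R$, it is a multiple of $j(x)$ by (T4) and the definition of $h$. Then $J_q^*$ maps it to a multiple of $x$. This proves the inclusion in (4.7).

Put $x^\circ=x^\dagger/\rho$. Since $\Phi_t\ge0$, and $\Phi_t\le\eta\Phi_u$ for $t\le2$,

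$$\Phi(0,h(x^\circ))\le\Psi(x^\dagger)\le\Phi(\|z\|,h(z))\le\Phi(0,h(z)+2\eta).$$

Hence $h(x^\circ)\le B-2\eta$. By (4.8) and the Lipschitz bound, $\operatorname{dist}(x^\circ,M_n)\ge\eta/L$. □

**(v)** The distance in (4.7) does not depend on $n$. We may therefore choose the sizes of the traps first and their lengths afterwards.

*Proof of Theorem 4.1.* Take $s=p$ and $\gamma_i=2^{-i}\delta/L$ for $i\ge1$. Let $\rho_i$ and $\lambda_i$ be given by Proposition 4.7, and put $c_i=\rho_i\eta/L$. Choose $n_1<n_2<\cdots$ such that $\varepsilon_n\le c_{i+1}$ for all $n>n_i$.

Proposition 4.6 provides a space $E_i$ with a trap of length $n_i$ for $\lambda_i$. Proposition 4.7 provides the corresponding $Y_i,A_i,y_i$ and $\Psi_i$.

The $\ell_p$-sum $X$ of the $E_i$ is isometric to $\ell_p$. The $\ell_p$-sum $Y$ of the $Y_i$ is $(1+\delta)$-isomorphic to $\ell_p$. Each $Y_i$ is finite-dimensional, smooth and strictly convex, and its norm is within a factor $1+2^{-i}\delta$ of an $\ell_p$-norm. Hence $\inf_i\delta_{Y_i}(\epsilon)$ and $\inf_i\delta_{Y_i^*}(\epsilon)$ are positive for every $\epsilon>0$. By Theorem 2.1, $Y$ and $Y^*$ are uniformly convex, so $Y$ is also uniformly smooth.

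Put $A=\bigoplus A_i$ and $y=(y_i)$. Since $\|A_i\|,\|y_i\|\le2\gamma_i$, the operator $A$ is compact and $\|A\|,\|y\|\le1$.

As $r=p$, we have $\Psi(x)=\sum\Psi_i(x_i)$. Both $x^\dagger$ and $J_q^*\circ\nabla\Psi$ are thus computed componentwise. By (4.7) and induction, for $k\le n_i$ the $i$th component of every element of $K_k$ lies in the subspace $M_k$ of the $i$th trap. It follows that

$$\operatorname{dist}(x^\dagger,K_n)\ge c_i\qquad\text{for }n\le n_i.$$

This proves the theorem for $\ell_p$, with $c=c_1$.

In $L_p$ or $W_p^m$, choose smooth functions $u_i$ of norm one with disjoint compact supports. They span an isometric copy of $\ell_p$. By Hölder's inequality on each support, $Px=\sum\langle j(u_i),x\rangle u_i$ is a contractive projection onto this copy. Replace $A$ by $AP$. The minimizer is unchanged because $\Psi(Px)\le\Psi(x)$. The spaces $K_n$ are unchanged by (2.1) and (2.2). □

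*Proof of Theorem 4.2.* Apply Proposition 4.7 with $\gamma=1/L$ to the trap given by Proposition A.1 below. Then $\|A\|,\|y\|\le2\gamma\le1$ and $K_n\subset M_n$, so we can take $c=\rho\eta/L$. □

*Remark 4.8.* Every separable Banach space embeds isometrically into $C[0,1]$. The differentiable functional of Theorem 4.1 can therefore also be written with the data space $C[0,1]$.

## 5. Conclusions

In $\ell_p$, $L_p$ and $W_p^m$, with $r=p$, the dual method has an algebraic rate for every data space. The spaces generated from zero by steepest descent directions approach the minimizer at a common rate for all uniformly smooth data spaces if and only if $p=2$. Without further assumptions, the strong convergence of steepest descent thus cannot be improved to any rate, even with optimal coefficients and unlimited memory.

We claim nothing for data spaces that are smooth of power type, where algebraic rates are known [3]. For general $X$, the problem in Theorem 4.2 depends on $n$. Non-Hilbert spaces whose type and cotype indices both equal 2 are not covered.

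## Appendix. Traps in general spaces

**Proposition A.1.** *Let $X$ and $s$ be as in Theorem 4.2. Then $X$ contains a trap of length $n$ for every $n$ and every admissible $\lambda$.*

*Proof.* Take $E,M_k,z,f,G,b$ from the proof of Proposition 4.6. Finite representability gives embeddings of $E$ into $X$ whose induced norms $\|\cdot\|_\nu$ converge to $\|\cdot\|$. Let $j_\nu$, $b_\nu$ and $\operatorname{ext}^\nu$ refer to $(E,\|\cdot\|_\nu)$.

In finite dimensions, convex $C^1$ functions that converge on a dense set to a convex $C^1$ function converge locally uniformly, together with their derivatives [21, Theorems 10.8 and 25.7]. In particular, $j_\nu\to j$ locally uniformly away from zero. Compactness and uniqueness of norm-preserving extensions give $\operatorname{ext}_V^\nu\to\operatorname{ext}_V$ locally uniformly, for every subspace $V$.

Fix $R<R_0<\dots<R_n<3R/2$ and $\kappa_k=\kappa/(k+2)$. By induction on $k\le n$ we construct, for large $\nu$, continuous maps $f_\nu:M_k\to\mathbb R$ and $G_\nu:M_k\to E^*$. Writing $\Lambda_\nu(x)=\lambda(\|x\|_\nu,f_\nu(x))j_\nu(x)$, we require:

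- (a) $(f_\nu,G_\nu)\to(f,G)$ locally uniformly on $M_k$;
- (b) $f_\nu-\kappa_k\|\cdot\|_\nu^2$ is convex, and $f_\nu$ has derivative $G_\nu(x)|_{M_k}$;
- (c) $(f_\nu,G_\nu)=(b_\nu,\nabla b_\nu)$ for $\|x\|\ge R_k$;
- (d) for $i\le k$ and $x\in M_i$, the functional $G_\nu(x)+\Lambda_\nu(x)$ attains its $\nu$-norm on $M_{i+1}$.

For $k=0$ take $f_\nu(0)=f(0)$ and $G_\nu(0)=\operatorname{ext}^\nu_{M_1}(G(0)|_{M_1})$. Now let $k<n$.

*Extension of $f_\nu$.* Put

$$C_1=\{x\in M_k:\|x\|\le2R\},\qquad C_2=\{x\in M_{k+1}:R_{k+1}\le\|x\|\le2R\}.$$

Let $Z$ be a finite subset of $O=\{x\in M_{k+1}\setminus M_k:\|x\|<R_{k+1}\}$. Prescribe values and derivatives along $M_{k+1}$ by $(f_\nu,G_\nu)$ on $C_1$, by $(b_\nu,\nabla b_\nu)$ on $C_2$, and by $(f,G)$ on $Z$. From these data subtract the values and derivatives of $\kappa_{k+1}\|\cdot\|_\nu^2$.

We check the strict inequalities of Lemma 2.3. For two points of $C_1$ they follow from (b), since $\kappa_{k+1}<\kappa_k$. For two points of $C_1\cup C_2$ of norm at least $R_k$, they follow from (c). All other pairs of distinct points have distance bounded below. Their data converge uniformly to those of the strictly convex function $f-\kappa_{k+1}\|\cdot\|^2$, so the inequalities hold for large $\nu$.

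Apply Lemma 2.3 in $M_{k+1}$, add $\kappa_{k+1}\|\cdot\|_\nu^2$ back, and replace the result by $b_\nu$ for $\|x\|>2R$. This extends $f_\nu$. Since the two pieces agree on $C_2$, the function $f_\nu-\kappa_{k+1}\|\cdot\|_\nu^2$ is $C^1$ and convex. Let $Z$ increase with $\nu$, sufficiently slowly, to a dense subset of $O$. Then $f_\nu\to f$ locally uniformly on $M_{k+1}$, together with the derivatives.

*Extension of $G_\nu$.* Write $E=M_{k+1}\oplus W$. For $x\in M_{k+1}$ define $\widetilde G_\nu(x)$ on $M_{k+1}$ as the derivative of $f_\nu$. On $W$ prescribe $G_\nu(x)|_W$ if $x\in M_k$, and $\nabla b_\nu(x)|_W$ if $\|x\|\ge R_{k+1}$.

On $C_1\cup C_2$ these prescriptions differ from $G(x)|_W$ by a function that tends uniformly to zero. By Tietze's theorem, applied coordinatewise, this difference extends continuously to the ball $\|x\|\le2R$ with the same bounds. We obtain a continuous map $\widetilde G_\nu$ that converges to $G$ locally uniformly. Put

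$$G_\nu(x)=\operatorname{ext}^\nu_{M_{k+2}}\Big(\big(\widetilde G_\nu(x)+\Lambda_\nu(x)\big)\big|_{M_{k+2}}\Big)-\Lambda_\nu(x).$$

This does not alter $\widetilde G_\nu(x)$ on $M_{k+2}$. It does not alter it at all if $x\in M_k$, by (d), or if $\|x\|\ge R_{k+1}$. Thus (b)–(d) hold for $k+1$. Property (a) holds because $G(x)+\lambda_xj(x)$ attains its norm on $M_{k+2}$, as shown in the proof of Proposition 4.6. The induction is complete.

Finally, take $k=n$ and $\nu$ large, and regard $(E,\|\cdot\|_\nu)$ as a subspace of $X$. Extend $G_\nu(x)+\Lambda_\nu(x)$ to $X$ preserving its norm. Then subtract $\lambda(\|x\|_\nu,f_\nu(x))$ times the norming functional of $x$ in $X$. The resulting map is continuous in $x$, agrees with $G_\nu(x)$ on $E$, and has norm larger by at most $2\eta$.

Properties (b), (d) and (c) give the strict inequalities in (T1), (T3) and (T4), respectively. On the ball of radius $3R$ in $M_n$, the limiting data satisfy $f(0)\le\eta$, $\|G\|\le6R$, $f\ge0$ and $T_x(z)<-4\eta$, with $\|z\|=1$. By (a) and compactness, the remaining requirements of Definition 4.5 hold for large $\nu$. □
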